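\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\CM}{C_{\mathrm{Markov}}}

\begin{document}
\title{A Short Proof of the Coding Theorem for\\ Binary First-Order Markovian Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties, connected by binary symmetric channels with crossover probability $\eps$, want to reproduce the transcript of an alternating binary protocol in which each bit is a function of the preceding bit. Ben-Yishai, Shayevitz and Kim gave lower bounds on the rate at which this can be done reliably, and later showed that the Shannon capacity $1-h(\eps)$ is achievable. We give a simpler proof of the later result, and deduce the earlier bounds from it. The protocol is cut into rows of constant length, and all rows are run in parallel from the bit $0$. A one-line identity shows that a wrong start only complements a prefix of a row, which is undone afterwards at a cost logarithmic in the row length. The scheme has no preliminary stage and no cases, and it uses Shannon's coding theorem without an error exponent.
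\end{abstract}

\section{Introduction}
Alice and Bob hold a conversation of $2n$ bits $x_1,\ldots,x_{2n}$, with Alice speaking at odd times and Bob at even times. Each bit is obtained from the earlier ones by a \emph{transmission function} that only the speaker knows. We call $x_1,\ldots,x_{2n}$ the \emph{clean transcript}. The parties must both recover it, although they can communicate only through two independent binary symmetric channels (BSCs), one in each direction, with crossover probability $\eps$. Block codes do not apply directly, since a speaker needs a reply before producing another bit.

Schulman \cite{Schulman} posed this problem and proved that a constant factor of overhead suffices when $\eps\ne 1/2$. For small $\eps$, Kol and Raz \cite{KolRaz} attained the rate $1-O(\sqrt{h(\eps)})$, where $h$ is the binary entropy function, and proved a bound of the same order in the other direction for a wider class of speaking orders. Haeupler \cite{Haeupler} reached $1-O(\sqrt{\eps})$ with an adaptive speaking order. Haeupler and Velingker \cite{HV} obtained $1-O(h(\eps))$ for protocols whose messages are long on average.

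Ben-Yishai, Shayevitz and Kim \cite{BSK17} limited the memory of the protocol instead, and proved the bounds on $\CM$ stated in Theorem~\ref{thm:main} below. Their proof rests on concentration estimates for a special compression algorithm. In \cite{BSK18} they went on to achieve $1-h(\eps)$, by arranging the transcript in rows and coding along the columns. The obstacle to this \emph{vertical coding} is that a row cannot start until the previous row has ended. Three ways around it are known to us.
\begin{itemize}
\item Cut the rows where Alice's function is constant \cite[Sec.~IV]{BSK18}. The rows then have unequal lengths, and different schemes are used according to how many there are.
\item Compute the last bit of each row beforehand \cite[Sec.~V]{BSK18}. This takes a subprotocol that exchanges positions, values and parities, with cases according to who owns the last constant function.
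\item First agree on the earliest constant function in each row, then send descriptions of functions before it and transcript bits after it, so as to cover both possible starts. This is the \emph{exhaustive simulation} of \cite{BSK19}, \cite[Secs.~IV-C and~V]{BKOS}, which applies to all two-state protocols.
\end{itemize}
In \cite{BSK18,BKOS} the rows have length of order $\sqrt n$ or more, and the growing number of codewords is handled by an error exponent.

We simply start every row from $0$, run the protocol unchanged, and correct the outcome at the end. The correction is given by a single formula. The rows have constant length, so one block code, used a constant number of times, carries all the communication.

The capacity result is not new, and our scheme is closest to exhaustive simulation. We take vertical coding from \cite{BSK18}, and the use of the first constant function from \cite{BSK17,BSK19,BKOS}. The correction formula is the usual solution of a first-order linear recurrence, familiar from parallel computation \cite{KS}. Computing on blocks before their incoming bit is known is the idea of the carry-select adder \cite{Bedrij}. Our contribution is to combine these so that the preliminary stage, the case distinctions and the error exponent all disappear. We do not treat general two-state protocols.

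\subsection{Markovian Protocols}
A protocol is (first-order) \emph{Markovian} if
\[
x_0=0,\qquad x_t=f_t(x_{t-1}),\quad t=1,\ldots,2n,
\]
for arbitrary functions $f_t:\{0,1\}\to\{0,1\}$. Alice knows $f_t$ for odd $t$, and Bob knows it for even $t$.

A coding scheme makes $\tilde n$ channel uses in total, in a predetermined order of speakers, and has rate $2n/\tilde n$. It errs if either party outputs something other than the clean transcript. A rate is \emph{achievable} if, for all large $n$, there are schemes of at least that rate whose error probability tends to zero uniformly over Markovian protocols. The supremum of the achievable rates is $\CM(\eps)$. Logarithms are to base $2$.

\subsection{Main Result}
Put $p=\eps(2-\eps)$ and $w_k=p^2(1-p)^{k-1}$. The bounds of \cite{BSK17} involve the quantities
\[
\ell(\eps,K,M)=\sum_{k\ge1}w_kH_k,\qquad
\check\ell(\eps)=\sum_{k\ge1}w_k\log(k+1).
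\]
For $k>K$, $H_k=\log(k+1)$. For $k\le K$, $H_k$ is the entropy of a distribution on $k+1$ points, which comes from a maximization over $M$ variables. All we use is that $0\le H_k\le\log(k+1)$.\footnote{In \cite{BSK17}, $\ell$ is specified through an upper estimate that adds to this sum a nonnegative allowance for truncating the maximization. The upper bounds on $\ell$ are derived there, as here, for the sum without the allowance. They can fail with it, since for $K=1$, $M=4$ the allowance can equal $1$. Inequality \eqref{eq:cap} needs only $\ell\ge0$, so it holds on either reading.} Define
\begin{align*}
R_0(\eps)&=\tfrac23\,(1-h(\eps)),\\
R_1(\eps,K,M)&=\frac{1-h(\eps)}{1+h(\eps)+\ell(\eps,K,M)}.
\end{align*}
We prove the main theorem of \cite{BSK17}, together with its strengthening from \cite{BSK18}.

\begin{theorem}\label{thm:main}
For binary first-order Markovian protocols over BSCs with any crossover probability $\eps\in[0,1]$,
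\begin{equation}\label{eq:cap}
\begin{split}
\CM(\eps)&\ge 1-h(\eps)\\
&\ge\max\Big\{R_0(\eps),\ \sup_{K,M\in\mathbb N}R_1(\eps,K,M)\Big\}.
\end{split}
\end{equation}
Moreover, for all $K,M\in\mathbb N$,
\begin{equation}\label{eq:ell}
\ell(\eps,K,M)\le\check\ell(\eps)\le h\big(\min\{p,\tfrac12\}\big).
\end{equation}
\end{theorem}

When all the $f_t$ are constant, the parties are exchanging two independent $n$-bit messages. The standard converse, which allows feedback \cite[Thm.~7.12.1]{CT}, therefore gives $\CM(\eps)\le1-h(\eps)$, and we also recover the corollary of \cite{BSK17}.

\begin{corollary}
$\CM(\eps)=1-h(\eps)$. In particular, $\CM(\eps)=1-\Theta(h(\eps))$ as $\eps\to0$.
\end{corollary}

Section~\ref{sec:scheme} describes the scheme, and Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}.

\section{Coding Scheme}\label{sec:scheme}
Every function of one bit is affine over $\mathbb{GF}(2)$, so we may write
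\[
f_t(u)=a_tu+b_t .
\]
Following \cite{BSK17}, call $t$ a \emph{stuck position} if $a_t=0$, that is, if $f_t$ is constant.

Fix an even $m\ge2$ and let $r=\lceil\log(m+1)\rceil$. Write the functions in order in $N=\lceil 2n/m\rceil$ rows of length $m$, filling up the last row with zero functions. Alice owns the odd columns and Bob owns the even columns.

From now on, indices are taken within a row. Thus a row has functions $f_1,\ldots,f_m$ and clean bits $x_1,\ldots,x_m$, and its $x_0$ is the last clean bit of the row above ($0$ for the top row). Let $\alpha$ be the largest $t\in\{0,\ldots,m\}$ such that none of Alice's positions among $1,\ldots,t$ is stuck. Define $\beta$ in the same way for Bob. Alice knows $\alpha$ and Bob knows $\beta$ without communicating.

The scheme is as follows.
\begin{enumerate}
\item \emph{Run every row from zero.} Set $y_0=0$ in each row. For $t=1,\ldots,m$, the owner of column $t$ computes $y_t=f_t(y_{t-1})$ in each row, and sends these $N$ bits as one message.
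\item \emph{Exchange $\alpha$ and $\beta$.} Alice writes the $\alpha$ of each row with $r$ bits, and sends the result as $r$ messages of $N$ bits. Bob does the same with $\beta$.
\item \emph{Correct.} Going through the rows from the top, each party computes
\begin{equation}\label{eq:fix}
x_t=y_t+x_0\cdot\mathbf 1\big(t\le\min\{\alpha,\beta\}\big),\quad 1\le t\le m,
\end{equation}
over $\mathbb{GF}(2)$, and takes $x_m$ as the $x_0$ of the next row.
\end{enumerate}
In all, $m+2r$ messages of $N$ bits are sent, in a fixed order. Each is encoded with the same block code and is decoded before the next is sent.

\section{Analysis of the Scheme}\label{sec:analysis}
\subsection{Recovery of the Transcript}
\begin{lemma}\label{lem:fix}
In every row, the clean bits satisfy \eqref{eq:fix}.
\end{lemma}
\begin{proof}
Adding $x_t=a_tx_{t-1}+b_t$ and $y_t=a_ty_{t-1}+b_t$, and iterating down to $y_0=0$, gives
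\[
x_t+y_t=a_t(x_{t-1}+y_{t-1})=\cdots=a_t\cdots a_1\,x_0 .
\]
The product $a_t\cdots a_1$ is $1$ exactly when none of $1,\ldots,t$ is stuck, that is, when $t\le\min\{\alpha,\beta\}$.
\end{proof}
By induction on the rows, both parties obtain the clean transcript whenever all messages are decoded correctly.

\subsection{Error Probability and Rate}
We use Shannon's theorem for one-way communication in the following form.

\begin{theorem}[{\cite{Shannon}, \cite[Thm.~7.7.1]{CT}}]\label{thm:shannon}
Let $0<R<1-h(\eps)$. There are codes with $2^N$ messages and block length $\lceil N/R\rceil$ whose maximal error probability $\delta_N$ over the BSC tends to $0$ as $N\to\infty$.
\end{theorem}

\begin{proof}[Proof of \eqref{eq:cap}]
We may assume $1-h(\eps)>0$. Fix $m$ and $0<R<1-h(\eps)$, and run the scheme with the code of Theorem~\ref{thm:shannon}. Each message meets fresh noise, so it is the first to be decoded wrongly with probability at most $\delta_N$. Hence, for every protocol, the error probability is at most $(m+2r)\delta_N$. This tends to $0$ as $n\to\infty$, because $m$ is fixed and $N=\lceil2n/m\rceil$. The rate is
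\[
\frac{2n}{(m+2r)\lceil N/R\rceil}\ \xrightarrow[n\to\infty]{}\ \frac{m}{m+2\lceil\log(m+1)\rceil}\,R .
\]
So $\CM(\eps)$ is at least this limit. Letting $m\to\infty$ and $R\to1-h(\eps)$ proves the first inequality in \eqref{eq:cap}. The second holds because $\frac23\le1$ and $h(\eps)+\ell(\eps,K,M)\ge0$.
\end{proof}

\subsection{The Bounds on $\ell$}
These estimates play no part in the scheme. We prove them because they belong to the statement in \cite{BSK17}.

\begin{proof}[Proof of \eqref{eq:ell}]
The first inequality is $H_k\le\log(k+1)$, term by term. For the second, both sides vanish if $p=0$. Otherwise $w_k/p$ is the geometric distribution with mean $1/p$, and Jensen's inequality gives
\[
\check\ell(\eps)\le p\log(1+1/p)=p\log(1/p)+p\log(1+p).
\]
If $p\le\frac12$, this is at most $h(p)$, since $p\le1-p$ and $1+p\le1/(1-p)$. If $p>\frac12$, it is at most $1=h(\frac12)$, since $1+u\le2^u$ for $u=1/p\ge1$. This completes the proof of Theorem~\ref{thm:main}.
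\end{proof}

\begin{thebibliography}{99}
\bibitem{Schulman}
L.~J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp.~1745--1756, 1996.

\bibitem{KolRaz}
G.~Kol and R.~Raz, ``Interactive channel capacity,'' in \emph{Proc. STOC}, 2013, pp.~715--724.

\bibitem{Haeupler}
B.~Haeupler, ``Interactive channel capacity revisited,'' in \emph{Proc. FOCS}, 2014, pp.~226--235.

\bibitem{HV}
B.~Haeupler and A.~Velingker, ``Bridging the capacity gap between interactive and one-way communication,'' in \emph{Proc. SODA}, 2017, pp.~2123--2142.

\bibitem{BSK17}
A.~Ben-Yishai, O.~Shayevitz, and Y.-H. Kim, ``Interactive coding for Markovian protocols,'' in \emph{Proc. 55th Allerton Conf.}, 2017. arXiv:1709.09123.

\bibitem{BSK18}
A.~Ben-Yishai, O.~Shayevitz, and Y.-H. Kim, ``Shannon capacity is achievable for binary interactive first-order Markovian protocols,'' arXiv:1801.01022, 2018.

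\bibitem{BSK19}
A.~Ben-Yishai, O.~Shayevitz, and Y.-H. Kim, ``Shannon capacity is achievable for a large class of interactive Markovian protocols,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{BKOS}
A.~Ben-Yishai, Y.-H. Kim, R.~Oshman, and O.~Shayevitz, ``On the interactive capacity of finite-state protocols,'' \emph{Entropy}, vol.~23, no.~1, art.~17, 2021. Section numbers refer to arXiv:2001.00499.

\bibitem{KS}
P.~M. Kogge and H.~S. Stone, ``A parallel algorithm for the efficient solution of a general class of recurrence equations,'' \emph{IEEE Trans. Comput.}, vol.~C-22, no.~8, pp.~786--793, 1973.

\bibitem{Bedrij}
O.~J. Bedrij, ``Carry-select adder,'' \emph{IRE Trans. Electron. Comput.}, vol.~EC-11, no.~3, pp.~340--346, 1962.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Shannon}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423 and 623--656, 1948.
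\end{thebibliography}

\end{document}
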